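\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\inc}{inc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\textbf{The Approximation Threshold of Constrained Linear Games with Polyhedral Terminal Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

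\begin{document}
\maketitle

\begin{abstract}
This paper determines how conservative a polynomial-time upper bound for a linear differential game with convex polyhedral terminal cost must be in the worst case, assuming $\mathsf P\neq\mathsf{NP}$. The control sets are arbitrary fixed compact convex sets, and the state dimension is part of the input. Conservatism is measured by a second pair of control sets that is less favourable to the minimising player: an upper bound for the first game must not exceed the value of the second, up to a tolerance. If one explicit set inclusion holds, the single-player system with a trimmed control set yields such a bound, in polynomial time when the sets can be approximated efficiently. If the inclusion fails, computing any such bound is $\mathsf{NP}$-hard. If, in addition, the minimising player's set in the second pair is wider than the opponent's in some direction, it is $\mathsf{PSPACE}$-hard, even for time-invariant dynamics and the maximum norm as cost. Whenever the trimmed set is non-empty but the tightness assumption of Liu, Manzie and Dower fails, it is also $\mathsf{PSPACE}$-hard to decide whether the value is close to the best of their upper bounds or to the best of their lower bounds.
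\end{abstract}

\section{Introduction}

The value function of a differential game describes what a controller can guarantee against a bounded disturbance. Grid-based solvers for the associated Hamilton-Jacobi equation \cite{MBT} are confined to a few states. For linear dynamics, larger problems are treated by propagating sets of a simple shape \cite{KV,YO,WA} or by Hopf-type formulas \cite{DO,YD}. Except under special assumptions these methods give only bounds, and it is natural to ask how much of their conservatism a better method could remove.

The bounds of Liu, Manzie and Dower \cite{LMD} put this question in a sharp form. Suppose the minimising and maximising players act through the same channels, with control sets $\U$ and $\D$. The upper bound of \cite{LMD} replaces the game by a single-player problem with the trimmed control set $\W=\U\ominus(-\D)$, a device that goes back to Pontryagin's first direct method \cite{Pon}. The lower bound is a maximum of hyperplanes. Both can be made tight when $\W\oplus(-\D)=\U$. This equality is fragile: it fails for a square and any disc inside it. One would hope that, with more effort, a scalable method could recover part of what trimming then discards.

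In this paper, trimming is shown to be the best possible in the worst case, for every choice of control sets. Fix two pairs $(\U_1,\D_1)$ and $(\U_2,\D_2)$, the second less favourable to the minimising player, so that the values satisfy $v_1\le v_2$. For instance, the second pair may have a larger disturbance or weaker actuators. Given the dynamics and a convex polyhedral terminal cost, the task is to find, up to a tolerance, a number between $v_1$ and $v_2$. The trimmed system does this if
\begin{equation}
\U_2\subseteq\big(\U_1\ominus(-\D_1)\big)\oplus(-\D_2).
\label{eq:incl}
\end{equation}
Theorem \ref{thm:main} shows that the task is $\mathsf{NP}$-hard whenever \eqref{eq:incl} fails. It is $\mathsf{PSPACE}$-hard if also $\U_2$ is wider than $\D_2$ in some direction, which is automatic when the second pair has a non-empty trimmed set. Exact approximation ratios follow. For an $m$-dimensional cube of controls and a ball of disturbances inside it, reachability can be certified in polynomial time at the price of inflating the disturbance by $\sqrt m$, and the problem is $\mathsf{PSPACE}$-complete for each smaller factor. Theorem \ref{thm:interval} concerns a single pair with $\W\ne\emptyset$ and $\W\oplus(-\D)\ne\U$. It shows that no polynomial-time method always shortens the interval between the bounds of \cite{LMD} by a fixed fraction, unless $\mathsf P=\mathsf{PSPACE}$.

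The closest earlier results give hardness without such a threshold. Adjustable robust linear programs are $\mathsf{NP}$-hard \cite{BGGN}, and verifying control invariance of a polytope in half-space form is $\mathsf{coNP}$-complete \cite{VH}. Maximising a norm over a polytope, which resembles a game without the minimising player, is hard within every constant factor \cite{Bri}. Stochastic satisfiability is $\mathsf{PSPACE}$-hard to approximate within some constant \cite{CFLS}, and the idea of encoding the history of a game in each move is taken from that work. The form of Theorem \ref{thm:main} is inspired by sandwiches for promise constraint satisfaction \cite{BG} and by the optimality of a single relaxation for constraint satisfaction under the unique games conjecture \cite{Rag}. That conjecture is not used here. The main new step, Lemma \ref{lem:sound}, is an inequality for martingales that lets a false quantified formula penalise the maximising player during nearly the whole horizon.

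Section \ref{sec:prelim} sets up the game and the decision problem, and Section \ref{sec:main} proves the hardness results. Consequences for reachable sets are drawn in Section \ref{sec:reach}. The matching algorithms appear in Section \ref{sec:alg}, and Section \ref{sec:ex} evaluates the threshold in two examples.

\section*{Notation}

Write $[N]\doteq\{1,\ldots,N\}$. The Euclidean norm and its operator norm are $\norm{\cdot}$, and $\mathbf 1$ is a vector of ones. The standard simplex is $\{\lambda\ge0\mid\ip{\mathbf 1}{\lambda}=1\}$. Minkowski addition is $\oplus$, and $\mathcal Y\ominus\mathcal Z\doteq\{c\mid\{c\}\oplus\mathcal Z\subseteq\mathcal Y\}$. The distance between two binary strings is the fraction of positions in which they differ. All martingales are defined on finite filtered probability spaces. A martingale is \emph{constant} if it depends on neither time nor chance.

\section{Preliminaries}
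\label{sec:prelim}

A \emph{pair} $(\U,\D)$ consists of two non-empty compact convex subsets of $\R^m$. Consider
\begin{equation}
\dot\xi(s)=A\xi(s)+B\big(u(s)+d(s)\big),\quad\text{a.e. }s\in(0,1),\qquad\xi(0)=x\in\R^n,
\label{eq:sys}
\end{equation}
in which player I selects a measurable $u$ with values in $\U$ and player II a measurable $d$ with values in $\D$. Separate input matrices are included by taking $B=[B_u\ B_d]$ and the pair $(\U\times\{0\},\{0\}\times\D)$. Player I minimises, and player II maximises, $g(\xi(1))$, in which
\begin{equation}
g(x)\doteq g_0(Cx+c),\qquad g_0(y)\doteq\max_{\lambda\in\K}\ip{\lambda}{y},
\label{eq:cost}
\end{equation}
and $\K$ is a non-empty polytope. The maximum norm is of this form, with $\K$ a standard simplex.

With $\W\doteq\U\ominus(-\D)$, define
\begin{equation}
v\doteq\sup_\beta\inf_u g\big(\xi^{u+\beta[u]}(1)\big),\qquad
\underline v\doteq\sup_d\inf_u g\big(\xi^{u+d}(1)\big),\qquad
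\bar v\doteq\inf_\omega g\big(\xi^{\omega}(1)\big).
\label{eq:values}
\end{equation}
Here the superscript is the total input in \eqref{eq:sys}, $\beta$ ranges over the non-anticipative strategies of player II, and $\omega$ over measurable functions with values in $\W$. Isaacs' condition holds, so $v$ is unchanged if player I uses a non-anticipative strategy instead \cite{ES}. Player I may then answer $d$ by $u=\omega-d$. Hence $\underline v\le v\le\bar v$.

The following conditions on a pair are in force only where they are cited. The first two correspond to Assumptions 3 and 4 of \cite{LMD}.

\begin{assumption}\label{as:dom}
$\W$ is non-empty.
\end{assumption}
\begin{assumption}\label{as:sum}
$\W\oplus(-\D)=\U$.
\end{assumption}
\begin{assumption}\label{as:eff}
Rational polytopes within Hausdorff distance $\epsilon$ of $\U$ and $\D$ can be computed in time polynomial in $1/\epsilon$.
\end{assumption}

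\begin{remark}
Let $B$ be injective and let Assumption \ref{as:dom} hold. Then the trimmed set of \cite{LMD} is $B\W$, and $\bar v$ and $\underline v$ are the best bounds that \cite{LMD} can give at $(0,x)$. Each upper bound there is at least the cost of a convex combination of trimmed controls, and including the optimal trimmed solution gives $\bar v$. Each hyperplane there equals $\underline v$ with $g$ replaced by a supporting affine function, and the best one gives $\underline v$ by the minimax theorem.
\end{remark}

\subsection{Costate Martingales}

Attach to a pair the positively homogeneous functions
\begin{equation}
h(p)\doteq\min_{u\in\U}\ip pu+\max_{d\in\D}\ip pd,\qquad
\hat h(p)\doteq\inf_{\omega\in\W}\ip p\omega,\qquad p\in\R^m,
\label{eq:h}
\end{equation}
with $\hat h\equiv+\infty$ if $\W$ is empty. The set $\U$ is \emph{wider than $\D$ in the direction $p$} if $h(p)+h(-p)<0$. This sum is the width of $\D$ along $p$ minus that of $\U$.

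With $G(s)\doteq Ce^{A(1-s)}B$ and $z\doteq Ce^Ax+c$, the cost of a total input $w$ is
\begin{equation}
g_0\Big(z+\int_0^1G(s)w(s)\,ds\Big).
\label{eq:reduced}
\end{equation}
This defines the values \eqref{eq:values} for any piecewise continuous $G$. If $\norm w\le b$, replacing $(z,G)$ by $(\tilde z,\tilde G)$ changes the cost, and thus each value, by at most
\begin{equation}
\max_{\lambda\in\K}\norm\lambda\,\Big(\norm{z-\tilde z}+b\int_0^1\norm{G(s)-\tilde G(s)}\,ds\Big).
\label{eq:perturb}
\end{equation}
In particular, the two ways of assigning the strategy still give the same $v$. A \emph{multistage game} with stages $G_1,\ldots,G_M$ is one in which $G=MG_i$ on the $i$th of $M$ equal subintervals.

The next lemma is a form of the stochastic program synthesis of Krasovskii and co-workers \cite{KK}; see also \cite{CR}. A short proof is included.

\begin{lemma}\label{lem:mart}
In a multistage game, let $V_{M+1}\doteq g_0$ and $V_i(y)\doteq\max_{d\in\D}\min_{u\in\U}V_{i+1}(y+G_i(u+d))$. Then
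\begin{equation}
v=V_1(z)=\sup\ \E\Big[\ip{\lambda_1}{z}+\sum_{i=1}^Mh(G_i^\top\lambda_i)\Big],
\label{eq:mart}
\end{equation}
in which the supremum is over $\K$-valued martingales $(\lambda_1,\ldots,\lambda_M)$. Restricting it to constant martingales gives $\underline v$. Under Assumption \ref{as:dom}, doing so with $\hat h$ in place of $h$ gives $\bar v$.
\end{lemma}
\begin{proof}
Each $V_i$ is convex and Lipschitz. Let $y$ be the argument of $g_0$ in \eqref{eq:reduced} accumulated before the $i$th subinterval. If player II holds a maximising $d$, then $V_{i+1}$ is at least $V_i(y)$ at the end of the subinterval, since the average of $u$ lies in $\U$. If player I answers each $d(s)$ by the minimising $u$ of least norm, it is at most $V_i(y)$ by Jensen's inequality. Thus $v=V_1(z)$.

Let $\psi_{M+1}\doteq0$ on $\K$. Let $\psi_i(\lambda)$ be the supremum of $\E[h(G_i^\top\lambda_i)+\psi_{i+1}(\lambda_i)]$ over finitely valued $\lambda_i\in\K$ with mean $\lambda$. Each $\psi_i$ is bounded and concave. Suppose $V_{i+1}(y)=\sup_\lambda[\ip\lambda y+\psi_{i+1}(\lambda)]$. Exchanging $\min_u$ and $\sup_\lambda$ by the minimax theorem \cite{Fan} gives
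\[
V_i(y)=\sup_{\lambda\in\K}\big[\ip\lambda y+h(G_i^\top\lambda)+\psi_{i+1}(\lambda)\big]=\sup_{\lambda\in\K}\big[\ip\lambda y+\psi_i(\lambda)\big].
\]
Induction yields \eqref{eq:mart}. The formulas for $\underline v$ and $\bar v$ follow from one such exchange.
\end{proof}

The expectation in \eqref{eq:mart} is called the \emph{payoff} of the martingale.

\subsection{The Decision Problem}

An \emph{instance} consists of rational $A,B,C,c,x$, rational inequalities defining $\K$, a rational level $\gamma$, and an integer $R\ge1$ written in unary. It is promised that $R$ bounds the norms of $A,B,C,c,x$, of the points of $\K$, and of $e^{As}$ for $s\in[0,1]$. Hardness therefore cannot come from large numbers, rapid growth or high precision.

Quantities belonging to a pair $(\U_i,\D_i)$ carry the subscript $i$. By \eqref{eq:perturb} and \eqref{eq:mart}, $h_1\le h_2$ implies $v_1\le v_2$ for every instance.

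\begin{definition}\label{def:gap}
Fix two pairs in $\R^m$ with $h_1\le h_2$. Their \emph{gap problem} is to decide whether $v_1\ge\gamma+1/R$ or $v_2\le\gamma$, given an instance for which one of these holds.
\end{definition}

Any number in $[v_1-\frac1{3R},\,v_2+\frac1{3R}]$ decides the gap problem. Hardness refers to polynomial-time many-one reductions, with the two pairs held fixed.

\section{Main Results}
\label{sec:main}

If \eqref{eq:incl} fails, there are vectors $p_1,\ldots,p_J$ that earn more on average in the first game than their mean $\bar p$ earns in the second. The reduction interprets the costate as a belief about an interactive proof. A belief that is certain about the past is mapped to the vectors $p_j$, and a diffuse belief is mapped close to $\bar p$.

The obstacle is that the second game may pay more than the first at every stage. A martingale that is diffuse in only a few rounds can then still come out ahead, and one such round defeats an ordinary interactive proof. A false statement must instead force the belief to be diffuse in nearly every round.

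\subsection{Interpreting the Inclusion}

\begin{lemma}\label{lem:geom}
\begin{enumerate}[(a)]
\item For every pair and $p\in\R^m$, $\hat h(p)$ is the supremum of $\frac1J\sum_jh(p_j)$ over all finite lists $p_1,\ldots,p_J$ with mean $p$.
\item The inclusion \eqref{eq:incl} holds if and only if $\hat h_1\le h_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Assertion (a).} By homogeneity, the supremum equals $f(p)\doteq\sup\{\sum_jh(p_j)\mid\sum_jp_j=p\}$. This function is superadditive, positively homogeneous and at least $h$. It is therefore either identically $+\infty$, or finite, concave and the minimum of its linear majorants. A linear function $\ip\cdot\omega$ majorises $f$ exactly when it majorises $h$. By separation, this means $\{\omega\}\oplus(-\D)\subseteq\U$, i.e., $\omega\in\W$. In both cases $f=\hat h$.

\underline{Assertion (b).} Both conditions fail if $\W_1$ is empty. Otherwise, $\hat h_1(p)\le h_2(p)$ says that the minimum of $\ip p\cdot$ over $\W_1\oplus(-\D_2)$ is at most its minimum over $\U_2$. Separation gives the assertion.
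\end{proof}

\subsection{Making a Proof System Robust}
\label{sec:protocol}

Let $\varphi$ be a closed quantified Boolean formula. Its arithmetisation, recalled in Theorem \ref{thm:arith} of the appendix, consists of polynomials $f_0,\ldots,f_L$ of degree at most $\Delta_0$. The value $f_L(0)$ is the truth value of $\varphi$, and
\begin{equation}
f_j(y)=\Theta_j\big(y,f_{j-1}(y^{j,0}),f_{j-1}(y^{j,1})\big),\qquad j\in[L].
\label{eq:arith}
\end{equation}
Fix a number of rounds $N$, let $\Delta\doteq2N\Delta_0$, and let $\F$ be a prime field with $|\F|>\Delta$. In this subsection and the next two, $s$ and $t$ index rounds.

The protocol merges claims along curves in the usual way \cite{LFKN}, but it treats all levels in every round and never discards a claim. A \emph{claim of level $j$} is an assertion $f_j(y)=a$. Initially the only claim is $f_L(0)=1$. Round $t\in[N]$ has two moves.

First, a prover sends a \emph{message} $\pi_t$, which consists of univariate polynomials $\pi_{t,1},\ldots,\pi_{t,L}$ over $\F$ of degree at most $\Delta$. For each level $j\ge1$ that has claims, list them as $f_j(y_i)=a_i$, $i\in[l]$. Let $\Gamma_j$ be the polynomial curve of degree less than $2l$ with $\Gamma_j(2i)=y_i^{j,0}$ and $\Gamma_j(2i-1)=y_i^{j,1}$. The message is \emph{accepted} if all current claims of level $0$ are true and
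\begin{equation}
a_i=\Theta_j\big(y_i,\pi_{t,j}(2i),\pi_{t,j}(2i-1)\big)
\label{eq:check}
\end{equation}
for all these $j$ and $i$.

Second, a \emph{coin} $r_t\in\F$ is announced, and for each of these levels the claim $f_{j-1}(\Gamma_j(r_t))=\pi_{t,j}(r_t)$ is added. A level gains at most one claim per round, so $l\le N$.

A \emph{transcript of length $t$} is a sequence $\tau=(\pi_1,r_1,\ldots,r_{t-1},\pi_t)$, and $\tau_s$ denotes its prefix of length $s$. It is \emph{valid} if all its messages are accepted. Validity can be tested in time polynomial in $|\varphi|$, $N$ and $|\F|$. The next lemma strengthens round-by-round soundness \cite{CCH}, under which a single lucky coin may rescue the prover.

\begin{lemma}\label{lem:protocol}
\begin{enumerate}[(a)]
\item If $\varphi$ is true, each $\pi_t$ can be chosen as a function of $r_1,\ldots,r_{t-1}$ so that the transcript is valid for all coins.
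\item If $\varphi$ is false, there are sets $\Bad(\tau)\subseteq\F$ of size at most $\Delta$ with the following property. In every valid transcript $\tau$ of length $t$, one has $r_s\in\Bad(\tau_s)$ for all but at most $L$ indices $s<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), send $\pi_{t,j}=f_{j-1}\circ\Gamma_j$. All claims remain true, and \eqref{eq:check} follows from \eqref{eq:arith}.

For (b), let $\Bad(\tau)$ be empty if $\tau$ is invalid. Otherwise, let $j$ be the lowest level with a false claim when the last message $\pi_t$ is sent. It exists because the initial claim is false, and $j\ge1$ by validity. By \eqref{eq:arith} and \eqref{eq:check}, the polynomials $\pi_{t,j}$ and $f_{j-1}\circ\Gamma_j$ differ. Let $\Bad(\tau)$ be the set of at most $\Delta$ points at which they agree. A coin outside this set creates a false claim of level $j-1$. Claims are never removed, so this happens at most $L$ times.
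\end{proof}

\subsection{Bounding the Certainty of a Martingale}
\label{sec:certainty}

Beliefs are represented by local distributions in the sense of Sherali and Adams \cite{SA}. Consider finitely many \emph{variables}, each with values in $\{0,1\}$ or $\F$, and finitely many \emph{bits}, each a $\{0,1\}$-valued function of one variable. Fix integers $k\ge4$ and $K\ge2$. A \emph{family} $\mu$ attaches to every set $S$ of at most $kK$ variables, including the empty set, a non-negative measure $\mu_S$ on the assignments of $S$. With $n_0$ the number of these sets, let
\[
\mass(\mu)\doteq\frac1{n_0}\sum_{S,\sigma}\mu_S(\sigma),\qquad
\inc(\mu)\doteq\sum_S\sum_{T\subseteq S}\norm{(\text{marginal of $\mu_S$ on $T$})-\mu_T}_1 .
\]
The family is \emph{consistent} if $\inc(\mu)=0$. From a consistent family of mass one, an assignment $X$ can be drawn on any $kK$ variables. Its law on a subset does not depend on which other variables are drawn.

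For a tuple $I$ of at most $kK$ bits, let $\mu[I]$ be the measure on their values induced by $\mu_S$, in which $S$ is the set of underlying variables. It is linear in $\mu$. For a distribution $\nu$ on the bits, the \emph{certainty} of $\mu$ is the convex function
\[
F_\nu(\mu)\doteq\E_{I\sim\nu^K}\norm{\mu[I]}_2 .
\]

The following lemma combines rounding by conditioning \cite{BRS} with the halving argument of online learning \cite{Lit}.

\begin{lemma}\label{lem:halving}
Let $\mu$ be consistent with mass one, and let $\theta\in(0,1)$. Draw $j$ uniformly from $\{0,\ldots,K-1\}$, then $I\sim\nu^j$ and $i\sim\nu$ independently, and then $X$ from $\mu$. Let $H$ be the event $\mu[I](X_I)\ge\theta$. Let the prediction $\hat X$ give every bit its more likely value under $\mu$ conditioned on $X_I$, with ties resolved as $0$. Then
\[
F_\nu(\mu)^2\le\theta+\PP(H),\qquad
\PP\big(H,\ X_i\ne\hat X_i\big)\le\eta\doteq\frac{1+\log_2(1/\theta)}K .
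\]
\end{lemma}
\begin{proof}
Draw $K$ independent bits from $\nu$ and their values from $\mu$. Regard $I$ as the first $j$ of these bits and $i$ as the next. Let $P_l$ be the $\mu$-probability of the first $l$ values, so that $1=P_0\ge\cdots\ge P_K$. Then $F_\nu(\mu)^2\le\E P_K\le\E P_j\le\theta+\PP(H)$.

If value $l+1$ is predicted wrongly from the first $l$, then $P_{l+1}\le P_l/2$. This occurs for at most $1+\log_2(1/\theta)$ indices $l$ with $P_l\ge\theta$. Averaging over $j$ gives the second bound.
\end{proof}

The variables for $\varphi$ are now specified. Write transcripts and elements of $\F$ as binary strings of a common length. Let $\Enc$ be the code of Theorem \ref{thm:code}, which has distance at least $\alpha$. For each $t\in[N]$, introduce a variable $r_t\in\F$ and a block $c_t$ of Boolean variables as long as a codeword. Let $b_t$ be the block of bits $\Enc(r_t)$.

For $s<t$, consider the circuit on $(c_t,c_s,b_s)$ that accepts exactly the triples
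\begin{equation}
\big(\Enc(\tau),\ \Enc(\tau_s),\ \Enc(\text{coin $s$ of }\tau)\big),\qquad\tau\text{ valid of length }t.
\label{eq:triples}
\end{equation}
It has polynomial size, since $\Enc$ is linear. Apply Theorem \ref{thm:pcpp} with proximity $\alpha/12$ to obtain a set $\Psi_{s,t}$ of clauses, with fresh auxiliary Boolean variables. Let $c_0\in(0,\alpha/4]$ be a rational lower bound for the rejection constant. The bits are all the Boolean variables together with the entries of the blocks $b_t$.

The distribution $\nu_t$ is sampled as follows. Draw $s\in[N]$ uniformly. If $s\ge t$, return a uniform entry of $c_t$. If $s<t$, return with probability $1/4$ each a uniform entry of $c_t$, of $c_s$ or of $b_s$, or the bit in a uniform literal of a uniform clause of $\Psi_{s,t}$. Let $F_t\doteq F_{\nu_t}$ and
\begin{equation}
Z_t(\mu)\doteq\sum_{a\in\F}\Big|\mu_{\{r_t\}}(a)-\frac{\mass(\mu)}{|\F|}\Big|
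+\sum_{\text{all clauses}}\big|\mu(\text{the clause is violated})\big|,
\label{eq:Z}
\end{equation}
in which the last measure is $\mu[I]$ for the three bits $I$ of the clause. Both $Z_t$ and $\inc$ are sums of absolute values of linear forms in $\mu$.

Given a rational $\delta\in(0,1)$, set $\theta\doteq\delta^2/3$ and $k\doteq\lceil3/\delta^2\rceil$. Choose $K$, then $N$, and then $\F$, such that
\begin{equation}
\frac{24\eta}{c_0}+\frac{L+1}N+\frac\Delta{\theta|\F|}\le\frac{\delta^2}{3k}.
\label{eq:params}
\end{equation}
The integers $k$ and $K$ depend only on $\delta$, while $N$ and $|\F|$ can be taken polynomial in $|\varphi|$. For fixed $\delta$, a family therefore has polynomially many coordinates.

\begin{lemma}\label{lem:sound}
\begin{enumerate}[(a)]
\item If $\varphi$ is true, there is a martingale $(\mu^1,\ldots,\mu^N)$ of consistent families of mass one such that $Z_t(\mu^t)=0$ and $\mu^t[I]$ is a point mass for every $t$ and every $I$ in the support of $\nu_t^K$.
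\item Let $(\mu^1,\ldots,\mu^N)$ be a martingale of consistent families. If $\varphi$ is false, or if the martingale is constant, then with $\Lambda\doteq k/(c_0\delta)$,
\begin{equation}
\frac1N\sum_{t=1}^N\E\big[F_t(\mu^t)-\Lambda Z_t(\mu^t)-\delta\mass(\mu^t)\big]\le0.
\label{eq:sound}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Assertion (a).} Draw independent uniform coins and use the messages of Lemma \ref{lem:protocol}(a). Let $c_t$ encode the transcript of length $t$, and choose the auxiliary variables of $\Psi_{s,t}$ as functions of that transcript so that all clauses hold. Let $\mu^t$ consist of the marginals of this assignment conditioned on $r_1,\ldots,r_{t-1}$. These coins determine every bit in the support of $\nu_t$ and leave $r_t$ uniform.

\underline{Assertion (b).} The bracket in \eqref{eq:sound} is positively homogeneous, and a family of mass zero vanishes. Unless the martingale is zero, reweight the probability space in proportion to $\mass(\mu^N)$. Then $\mu^t/\mass(\mu^t)$ is a martingale, so all masses may be assumed to equal one. Let $\bar Z\doteq\frac1N\sum_t\E Z_t(\mu^t)$.

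A \emph{probe} $(t,I)$ consists of a uniform $t\in[N]$ and a tuple $I$ drawn from $\nu_t$ as in Lemma \ref{lem:halving}. In each experiment below, some independent probes and a few further variables are chosen independently of the martingale. At most $kK$ variables are involved, and $X$ is then drawn on them from $\mu^N$. By the martingale property,
\begin{equation}
\text{given these choices and the martingale up to round $t$, the law of $X$ is given by $\mu^t$.}
\label{eq:law}
\end{equation}
By consistency, adding variables to an experiment does not change the joint law of what was already in it.

Attach to a probe $(t,I)$ the event $H$ and the prediction $\hat X$ of Lemma \ref{lem:halving}, both computed from $\mu^t$. By \eqref{eq:law}, that lemma applies conditionally on $t$ and $\mu^t$. Hence
\begin{equation}
\frac1N\sum_t\E F_t(\mu^t)\le\sqrt{\theta+\PP(H)}.
\label{eq:FH}
\end{equation}
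Take a second probe $(s,I')$, with event $H'$ and prediction $\hat X'$, and include the variable $r_s$. Let $\mathcal E\doteq H\cap H'\cap\{s<t\}$. On $\mathcal E$, define
\begin{align*}
e_1&\doteq\text{the fraction of clauses of $\Psi_{s,t}$ violated by $\hat X$},\\
e_2&\doteq\text{the distance between $\hat X(c_s)$ and $\hat X'(c_s)$},\\
e_3&\doteq\text{the distance between $\hat X(b_s)$ and $\Enc(X(r_s))$},
\end{align*}
and let $\mathcal E_0\doteq\mathcal E\cap\{e_1+e_2+e_3<c_0\}$.

\emph{Subclaim (i): $\PP(\mathcal E\setminus\mathcal E_0)\le(\bar Z+24\eta)/c_0$.} The round $s$ is uniform and independent of the first probe, as in the definition of $\nu_t$. Draw a further bit in any one of the four ways listed there. By Lemma \ref{lem:halving}, the probability that $H$ holds, $s<t$, and $\hat X$ is wrong on this bit is at most $4\eta$. Likewise, the probability that $H'$ holds and $\hat X'$ is wrong on a uniform entry of $c_s$ is at most $4\eta$. Thus $\E[1_{\mathcal E}e_2]\le8\eta$ and $\E[1_{\mathcal E}e_3]\le4\eta$.

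If $\hat X$ violates a uniform clause of $\Psi_{s,t}$, then either $X$ violates it or $\hat X$ is wrong on one of its three bits. The former has probability at most $\bar Z$, because the second sum in \eqref{eq:Z} has the same expectation in all rounds. Thus $\E[1_{\mathcal E}e_1]\le\bar Z+12\eta$. Markov's inequality gives the subclaim.

\emph{Subclaim (ii): $\PP(\mathcal E_0)\le L/N+\Delta/(\theta|\F|)+\bar Z$.} First let $\varphi$ be false. Let $\tau$ be the transcript of length $t$ whose encoding is nearest to $\hat X(c_t)$. Let $\tau'$ be the transcript of length $s$ whose encoding is nearest to $\hat X'(c_s)$. Ties are broken by a fixed rule.

On $\mathcal E_0$, Theorem \ref{thm:pcpp} places $(\hat X(c_t),\hat X(c_s),\hat X(b_s))$ at distance less than $\alpha/12$ from a triple \eqref{eq:triples}. Each block is then at distance less than $\alpha/4$ from the corresponding codeword. Since $e_2,e_3<\alpha/4$, it follows that on $\mathcal E_0$,
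\[
\tau\text{ is valid},\qquad\tau'=\tau_s,\qquad X(r_s)\text{ is coin $s$ of }\tau.
\]
The transcript $\tau$ is a function of $(t,\mu^t,I,X_I)$, which is independent of $s$. By Lemma \ref{lem:protocol}(b), the probability that $\tau$ is valid, $s<t$, and coin $s$ of $\tau$ lies outside $\Bad(\tau_s)$ is at most $L/N$.

On the rest of $\mathcal E_0$, one has $X(r_s)\in\Bad(\tau')$. Given $(s,\mu^s,I')$, at most $1/\theta$ values of $X_{I'}$ satisfy $H'$, and each determines $\tau'$. Hence $X(r_s)$ lies in a set of size at most $\Delta/\theta$ that is determined by $(s,\mu^s,I')$. By \eqref{eq:law} for round $s$ and the first sum in \eqref{eq:Z}, this has probability at most $\Delta/(\theta|\F|)+\bar Z$.

Now let the martingale be constant, with $\varphi$ arbitrary. On $\mathcal E_0$, $X(r_s)$ is the element whose encoding is nearest to $\hat X(b_s)$. As $H$ holds, it lies in a set of size at most $1/\theta$ determined by $(s,t,I)$. This has probability at most $1/(\theta|\F|)+\bar Z$, so the subclaim holds in both cases.

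By symmetry of the two probes, the subclaims and \eqref{eq:params},
\[
\PP(H\cap H')\le\frac1N+2\,\PP(\mathcal E)\le\frac{2\delta^2}{3k}+\frac{4\bar Z}{c_0}.
\]
Finally, take $k$ probes. Inclusion-exclusion gives $1\ge k\,\PP(H)-\binom k2\PP(H\cap H')$, so
\[
\theta+\PP(H)\le\theta+\frac1k+\frac k2\,\PP(H\cap H')\le\delta^2+\frac{2k\bar Z}{c_0}\le(\delta+\Lambda\bar Z)^2.
\]
With \eqref{eq:FH}, this proves \eqref{eq:sound}.
\end{proof}

\subsection{Constructing the Game}

\begin{lemma}\label{lem:game}
Fix two pairs such that $\U_2$ is wider than $\D_2$ in some direction. Fix rational $p_1,\ldots,p_J\in\R^m$ with mean $\bar p$, and fix $\epsilon>0$. From $\varphi$, one can compute in polynomial time a multistage game with $z=0$, with $\K$ a standard simplex, and with rational stages of polynomially bounded norm, such that:
\begin{enumerate}[(a)]
\item if $\varphi$ is true, then $v_1\ge\frac1J\sum_jh_1(p_j)$;
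\item if $\varphi$ is false, then $v_2\le h_2(\bar p)+\epsilon$;
\item in both cases $h_2(\bar p)\le\underline v_2\le h_2(\bar p)+\epsilon$, and $\bar v_2=\hat h_2(\bar p)$ if $\W_2$ is non-empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a rational $p_*$ with $h_2(p_*)+h_2(-p_*)\le-1$. Let $L_h$ be a positive integer that is at least the Lipschitz constant of $h_2$ times $\max_j\norm{p_j-\bar p}$. Carry out the construction of Section \ref{sec:certainty} with $\delta\le\epsilon/L_h$.

The simplex $\K$ has one coordinate $\lambda_{S,\sigma}$ for each coordinate of a family, and one further coordinate $\lambda_\perp$. A point $\lambda\in\K$ defines the family $\mu_S(\sigma)\doteq n_0\lambda_{S,\sigma}$, of mass at most one. Every such family arises in this way.

A stage $G_i$ is specified by the linear map $\lambda\mapsto G_i^\top\lambda$. Round $t\in[N]$ begins with one \emph{test stage} for each $I$ in the support of $\nu_t^K$ and each function $\chi:\{0,1\}^K\to[J]$, namely
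\begin{equation}
\lambda\mapsto\frac{\nu_t^K(I)}{NJ^{2^K}}\Big(\ip{\mathbf 1}\lambda\,\bar p+y_{I,\chi}(\mu)\Big),\qquad
y_{I,\chi}(\mu)\doteq\sum_{\sigma\in\{0,1\}^K}\mu[I](\sigma)\big(p_{\chi(\sigma)}-\bar p\big).
\label{eq:test}
\end{equation}
The round ends with two \emph{penalty stages} $\lambda\mapsto\pm(L_h\Lambda/N)\ell(\mu)p_*$ for each linear form $\ell$ in $Z_t$. After round $N$ come two penalty stages $\lambda\mapsto\pm\Lambda_0\ell(\mu)p_*$ for each linear form $\ell$ in $\inc$. The weight $\Lambda_0$ is chosen below. As $J$ and $K$ are constants, there are polynomially many stages.

For a uniform $\chi$, the vectors $p_{\chi(\sigma)}-\bar p$ are independent with mean zero. Thus
\begin{equation}
\E_\chi\,y_{I,\chi}(\mu)=0,\qquad
\E_\chi\norm{y_{I,\chi}(\mu)}\le\norm{\mu[I]}_2\max_j\norm{p_j-\bar p}.
\label{eq:chi}
\end{equation}

\underline{Assertion (a).} Use the martingale of Lemma \ref{lem:sound}(a), holding $\mu^t$ throughout round $t$ and $\mu^N$ afterwards. Every penalty stage maps it to zero. In \eqref{eq:test}, the bracket is $p_{\chi(\sigma)}$, in which $\sigma$ carries the point mass $\mu^t[I]$. The payoff in the first game is therefore $\frac1J\sum_jh_1(p_j)$, and Lemma \ref{lem:mart} applies.

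\underline{Assertion (b).} Take any $\K$-valued martingale, and let $\mu^t$ be its family at the last test stage of round $t$. In each test stage, bound $h_2(\bar p+y)$ by $h_2(\bar p)$ plus the Lipschitz constant times $\norm y$. This bound is convex, so its expectation does not decrease when the current family is replaced by the later family $\mu^t$.

The functions $a\mapsto h_2(\pm ap_*)$ are concave, and their sum is at most $-|a|$. The expected payoff of a penalty stage therefore does not decrease when the current family is replaced by the earlier family $\mu^t$, or by $\mu^N$ for the final stages. By \eqref{eq:chi}, the payoff in the second game is at most
\begin{equation}
h_2(\bar p)+L_h\delta+\frac1N\sum_{t=1}^N\E\,\Xi_t(\mu^t)-\Lambda_0\,\E\inc(\mu^N),\qquad
\Xi_t\doteq L_h(F_t-\Lambda Z_t-\delta\mass).
\label{eq:payoff}
\end{equation}
Let $\tilde\mu^N$ be the consistent family obtained from $\mu^N$ by Lemma \ref{lem:repair} in the appendix, and let $\tilde\mu^t$ be its conditional expectation at the last test stage of round $t$. This is a martingale of consistent families, and
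\[
\E\norm{\tilde\mu^t-\mu^t}_\infty\le2(4|\F|)^{kK}\,\E\inc(\mu^N).
\]
The Lipschitz constants of the functions $\Xi_t$ in $\norm\cdot_\infty$ are bounded by a polynomial in $|\varphi|$. Let $\Lambda_0$ be this bound times $2(4|\F|)^{kK}$. The last two terms of \eqref{eq:payoff} then sum to at most $\frac1N\sum_t\E\,\Xi_t(\tilde\mu^t)$, which is non-positive by Lemma \ref{lem:sound}(b).

\underline{Assertion (c).} If the martingale is constant, so is $\tilde\mu^t$, and the same argument bounds $\underline v_2$ for every $\varphi$. The vertex $\lambda_\perp=1$ has $\mu=0$. Its payoff is $h_2(\bar p)$, or $\hat h_2(\bar p)$ if $\hat h_2$ is used. As $\hat h_2$ is concave, \eqref{eq:chi} shows that for any $\lambda$ the test stages contribute at most $\hat h_2(\bar p)$, and each two opposite penalty stages contribute at most zero. Hence $\bar v_2=\hat h_2(\bar p)$.
\end{proof}

\subsection{Locating the Threshold}

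\begin{theorem}\label{thm:main}
Fix two pairs in $\R^m$ with $h_1\le h_2$.
\begin{enumerate}[(a)]
\item If \eqref{eq:incl} holds, then $v_1\le\bar v_1\le v_2$ for every instance. If also the first pair satisfies Assumption \ref{as:eff}, the gap problem is solvable in polynomial time.
\item If \eqref{eq:incl} fails, the gap problem is $\mathsf{NP}$-hard.
\item If \eqref{eq:incl} fails and $\U_2$ is wider than $\D_2$ in some direction, the gap problem is $\mathsf{PSPACE}$-hard, even for $g=\norm\cdot_\infty$. It is $\mathsf{PSPACE}$-complete if the first pair satisfies Assumption \ref{as:eff}.
\end{enumerate}
When \eqref{eq:incl} fails, the width condition in (c) follows from Assumption \ref{as:dom} for the second pair.
\end{theorem}
\begin{proof}
\underline{Assertion (a).} The number $\bar v_1$ is the value for the pair $(\W_1,\{0\})$, whose function $h$ is $\hat h_1$. Lemma \ref{lem:geom}(b) gives $\hat h_1\le h_2$, so $\bar v_1\le v_2$. The algorithm is given by Lemma \ref{lem:alg}(a) below.

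For the remaining assertions, let \eqref{eq:incl} fail. By Lemma \ref{lem:geom} and continuity, there are rational $p_1,\ldots,p_J$, with mean $\bar p$, such that
\[
8\epsilon\doteq\frac1J\sum_jh_1(p_j)-h_2(\bar p)>0.
\]
Fix a rational $\gamma_1\in[h_2(\bar p)+2\epsilon,\,h_2(\bar p)+3\epsilon]$. These data depend only on the pairs.

\underline{Assertion (c).} Apply Lemma \ref{lem:game}, and then Lemma \ref{lem:lti} in the appendix. The latter gives an instance with $g=\norm\cdot_\infty$ whose values are within $\epsilon$ of those of the multistage game plus a known offset $\gamma_0$. Set $\gamma\doteq\gamma_0+\gamma_1$ and take $R\ge1/\epsilon$. Then $v_1\ge\gamma+1/R$ if $\varphi$ is true, and $v_2\le\gamma$ if it is false. Deciding the truth of $\varphi$ is $\mathsf{PSPACE}$-complete. Membership in $\mathsf{PSPACE}$ follows from Lemma \ref{lem:alg}(b).

\underline{Assertion (b).} Apply Theorem \ref{thm:pcpp} to a Boolean circuit. The resulting clauses are satisfiable if the circuit is. Otherwise every assignment violates at least a fraction $c_0$ of them. Take their variables as the variables and bits of a family, with $k=4$, and let $\nu$ return the bit in a uniform literal of a uniform clause. Let $\K$ consist of those points of the simplex whose family is consistent and gives measure zero to the violation of each clause. It contains the vertex $\lambda_\perp=1$. Use only the test stages \eqref{eq:test}, with $N=1$ and $\nu_1=\nu$.

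A satisfying assignment gives $v_1\ge\frac1J\sum_jh_1(p_j)$. If there is none, take a family of mass one from $\K$. The prediction $\hat X$ of Lemma \ref{lem:halving} violates at least a fraction $c_0$ of the clauses, while $X$ satisfies any clause on which it is drawn. Hence $c_0\PP(H)\le3\eta$. By homogeneity, $F_\nu\le(\theta+3\eta/c_0)^{1/2}$ on all of $\K$. Choose $\theta$, and then $K$, to make this at most $\epsilon/L_h$. The estimate for the test stages in Lemma \ref{lem:game} gives $v_2\le h_2(\bar p)+\epsilon$. Lemma \ref{lem:lti} completes the reduction as before.

For the last statement, Lemma \ref{lem:geom} gives a $p$ with $h_2(p)<\hat h_1(p)\le\hat h_2(p)$. If $\W_2$ is non-empty, then $h_2(p)+h_2(-p)<\hat h_2(p)+\hat h_2(-p)\le0$.
\end{proof}

Taking the two pairs equal shows that, under Assumptions \ref{as:dom} and \ref{as:eff}, the value can be approximated within $1/R$ in polynomial time if Assumption \ref{as:sum} holds, and the gap problem is $\mathsf{PSPACE}$-complete otherwise. In the latter case, it is hard even to tell which of the two bounds is nearly correct.

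\begin{theorem}\label{thm:interval}
Fix a pair that satisfies Assumption \ref{as:dom} but not Assumption \ref{as:sum}, and fix $\epsilon\in(0,1/2)$. It is $\mathsf{PSPACE}$-hard to distinguish $v\ge\gamma+1-\epsilon$ from $v\le\gamma+\epsilon$ on instances with $g=\norm\cdot_\infty$, injective $B$, and
\[
|\underline v-\gamma|\le\epsilon,\qquad|\bar v-(\gamma+1)|\le\epsilon.
\]
Consequently, unless $\mathsf P=\mathsf{PSPACE}$, there is no fixed $\vartheta<1$ for which a polynomial-time algorithm always returns an interval that contains $v$ and has length at most $\vartheta(\bar v-\underline v)+1/R$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:geom}(b) and scaling, $\hat h(p)-h(p)=1$ for some $p$. As above, $\U$ is wider than $\D$ in this direction. By Lemma \ref{lem:geom}(a) and continuity, there are rational $p_j$, with mean $\bar p$, such that
\[
|\hat h(\bar p)-h(\bar p)-1|\le\epsilon/4,\qquad\hat h(\bar p)-\frac1J\sum_jh(p_j)\le\epsilon/4.
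\]
Apply Lemmas \ref{lem:game} and \ref{lem:lti} with equal pairs and accuracy $\epsilon/4$. Let $\gamma-\gamma_0$ be a fixed rational within $\epsilon/4$ of $h(\bar p)$. This gives the first assertion. For small $\epsilon$ and $R\ge1/\epsilon$, an interval as in the second assertion has length less than $1-2\epsilon$, so it separates the two cases.
\end{proof}

\section{Application: Reachability Analysis}
\label{sec:reach}

Regard $v$ as a function of $x$, and call $\mathcal R(\gamma)\doteq\{x\mid v\le\gamma\}$ the backwards reachable set of the target $\{g\le\gamma\}$. For $g=\norm\cdot_\infty$, the target is a cube. A solution of the gap problem is a membership test that accepts every point of $\mathcal R_2(\gamma)$ and accepts only points with $v_1<\gamma+1/R$. It is thus an inner-approximation of $\mathcal R_1(\gamma+1/R)$ with a guaranteed size. When that guarantee is expressed by inflating the disturbance, the best factor is explicit.

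\begin{corollary}\label{cor:margin}
Let $\U=-\U$ and $\D=-\D\subseteq\U$ satisfy Assumption \ref{as:eff}, and let
\[
\kappa^\star\doteq\inf\{\kappa\ge1\mid\U\subseteq(\U\ominus\D)\oplus\kappa\D\}\in[1,\infty].
\]
The gap problem for $(\U,\D)$ and $(\U,\kappa\D)$ is solvable in polynomial time if $\kappa\ge\kappa^\star$. It is $\mathsf{PSPACE}$-complete if $1\le\kappa<\kappa^\star$, even when the target is a cube.
\end{corollary}
\begin{proof}
By compactness and monotonicity in $\kappa$, \eqref{eq:incl} holds exactly when $\kappa\ge\kappa^\star$. If $\U$ is wider than $\kappa\D$ in no direction, symmetry gives $\U\subseteq\kappa\D$. This implies \eqref{eq:incl}, since $0\in\W$. Now apply Theorem \ref{thm:main}.
\end{proof}

One might instead allow an expensive search for a short certificate, such as a polynomial or neural supersolution, followed by a check that may call a solver for $\mathsf{NP}$ problems. Hardness for $\mathsf{PSPACE}$ covers this case too.

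\begin{corollary}\label{cor:cert}
Let $h_1\le h_2$, let \eqref{eq:incl} fail, and let $\U_2$ be wider than $\D_2$ in some direction. Consider any format of polynomial-length certificates whose verification lies in the polynomial hierarchy $\mathsf{PH}$. If every instance with $v_2\le\gamma$ has a certificate and no instance with $v_1\ge\gamma+1/R$ has one, then $\mathsf{PH}=\mathsf{PSPACE}$.
\end{corollary}
\begin{proof}
The instances that have a certificate form a language in $\mathsf{PH}$. It decides a problem that is $\mathsf{PSPACE}$-hard by Theorem \ref{thm:main}(c).
\end{proof}

\section{An Algorithmic Procedure}
\label{sec:alg}

The Minkowski difference can be unstable when $\W$ has no interior. Algorithm \ref{alg:trim} avoids this by enlarging the control set slightly before trimming it.

\begin{algorithm}[ht]
\caption{Evaluating the Trimmed System}
\label{alg:trim}
\begin{algorithmic}[1]
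\STATE \textbf{Input:} an instance, a number of stages $M$, a rational accuracy $\epsilon$
\STATE Compute rational polytopes $\tilde\U$ and $\tilde\D$ within $\epsilon$ of $\U$ and $\D$
\STATE $\tilde\W\leftarrow(\tilde\U\oplus[-2\epsilon,2\epsilon]^m)\ominus(-\tilde\D)$
\STATE Compute rational $\tilde z$ and $G_i$ with $\norm{\tilde z-z}\le\epsilon$ and $\norm{MG_i-G(i/M)}\le\epsilon$, $i\in[M]$
\STATE \textbf{Output:} $\tilde v\leftarrow\min\{g_0(\tilde z+\sum_iG_i\omega_i)\mid\omega_1,\ldots,\omega_M\in\tilde\W\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Fix a pair that satisfies Assumption \ref{as:eff}.
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:dom}, for suitable $M$ and $1/\epsilon$ polynomial in $R$, Algorithm \ref{alg:trim} runs in polynomial time and gives $v-\frac1{3R}\le\tilde v\le\bar v+\frac1{3R}$.
\item The value $v$ can be computed within $\frac1{3R}$ in polynomial space.
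\end{enumerate}
\end{lemma}
\begin{proof}
One has $\norm G\le R^3$ and $\norm{\dot G}\le R^4$. By \eqref{eq:perturb}, passing to the multistage game of step 4 changes each value by $O(R^5/M+R\epsilon)$. That step takes polynomial time by Taylor expansion, since $\norm A\le R$.

For (a), note that $\W\subseteq\tilde\W$, and that every point of $\tilde\W\oplus(-\D)$ is within $(2+2\sqrt m)\epsilon$ of $\U$. Thus
\[
h(p)-(2+2\sqrt m)\epsilon\norm p\le\min_{\omega\in\tilde\W}\ip p\omega\le\hat h(p).
\]
By Lemma \ref{lem:mart}, $\tilde v$ lies between the numbers $v$ and $\bar v$ of the multistage game, up to $O(R^4\epsilon)$. As $m$ is fixed, inequalities for $\tilde\W$ are found in polynomial time. Step 5 is a linear program once the maximum in $g_0$ is replaced by its dual.

For (b), replace $\U$ and $\D$ in the recursion for $V_1(\tilde z)$ by finite rational sets within Hausdorff distance $\epsilon$. The error is $O(R^4\epsilon)$. Evaluate the resulting tree depth first, solving a linear program at each leaf.
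\end{proof}

\section{Examples}
\label{sec:ex}

First let $\U=[-1,1]^m$ with $m\ge2$, and let $\D$ be the closed Euclidean ball of rational radius $\varrho\in(0,1]$ about the origin. Then $\W=[\varrho-1,1-\varrho]^m$, and a vertex of $\U$ is at distance $\varrho\sqrt m$ from $\W$. Hence $\kappa^\star=\sqrt m$ in Corollary \ref{cor:margin}, however small the disturbance is.

Next let $\U=[-1,1]^2$ and $\D=\{\sigma(a,b)\mid|\sigma|\le1\}$, with rational $a\in(0,1]$ and $b\in[0,1]$. For $b=0$, the disturbance is aligned with an actuator, as in the numerical example of \cite{LMD}, and Assumption \ref{as:sum} holds. Let $b>0$. Then $\W=[a-1,1-a]\times[b-1,1-b]$. In the direction $(b,-a)$, the support functions of $\U$ and $\W\oplus\kappa\D$ are $a+b$ and $a+b-2ab$. Thus any misalignment gives $\kappa^\star=\infty$.

Stronger actuators do compensate for the misalignment. For rational $\rho\ge1$, consider the pairs $(\rho\U,\D)$ and $(\U,\D)$. The right side of \eqref{eq:incl} always contains $\pm(1,1)$. It contains $\pm(1,-1)$ exactly when $\rho-1\ge\max\{a(1-\sigma),b(1+\sigma)\}$ for some $|\sigma|\le1$. By Theorem \ref{thm:main}, the gap problem is solvable in polynomial time if
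\[
\rho\ge1+\frac{2ab}{a+b},
\]
and it is $\mathsf{PSPACE}$-complete otherwise.

\section{Conclusion}

For fixed, efficiently approximable convex control sets and polyhedral terminal costs, one inclusion separates the guarantees that trimming achieves in polynomial time from those that are $\mathsf{NP}$-hard. Under a width condition, the hard cases are $\mathsf{PSPACE}$-complete. The hardness results use time-invariant systems, so they apply to time-varying systems as well. They are worst-case statements in growing dimension and leave room for better bounds on particular systems. Two questions are not settled here: the threshold when the cost is restricted to the Euclidean norm, and the exact complexity in Theorem \ref{thm:main}(b) when the width condition fails.

\appendix
\section{Supplementary Results}

Three published results are used in Section \ref{sec:main}.

\begin{theorem}[Arithmetisation \cite{Sha,She}]\label{thm:arith}
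Let $\varphi$ be a closed quantified Boolean formula. There are positive integers $L$ and $\Delta_0$, polynomial in $|\varphi|$, and integer polynomials $f_0,\ldots,f_L$ of total degree at most $\Delta_0$, such that \eqref{eq:arith} holds and $f_L(0)\in\{0,1\}$ is the truth value of $\varphi$. Here $y^{j,0}$ and $y^{j,1}$ are $y$ with a specified coordinate $i(j)$ set to $0$ and $1$. Each $\Theta_j(y,a,b)$ is one of $ab$, $a+b-ab$ and $(1-y_{i(j)})a+y_{i(j)}b$. These rules and an arithmetic formula for $f_0$ are computable in polynomial time.
\end{theorem}

\begin{theorem}[Codes \cite{Jus}]\label{thm:code}
There is a rational $\alpha\in(0,1)$ such that, for every input length, one can construct in polynomial time a binary linear map $\Enc$ under which distinct inputs have images at distance at least $\alpha$.
\end{theorem}

\begin{theorem}[Proofs of proximity \cite{BGHSV,DR}]\label{thm:pcpp}
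For each fixed proximity $\alpha_0>0$, there are a rejection constant $c_0>0$ and a polynomial-time algorithm that maps a Boolean circuit to a set of three-literal clauses, on its inputs and on auxiliary variables, with the following properties. Every accepted input extends to an assignment satisfying all clauses. If an assignment violates less than a fraction $c_0$ of the clauses, then there is an accepted input at distance less than $\alpha_0$ from its input part.
\end{theorem}

\begin{lemma}\label{lem:repair}
For every family $\mu$, there is a consistent family $\tilde\mu$ with $\norm{\tilde\mu-\mu}_\infty\le2(4|\F|)^{kK}\inc(\mu)$.
\end{lemma}
\begin{proof}
The proof uses the Hoeffding decomposition. Let $\phi_S$ be the density of $\mu_S$ with respect to the uniform distribution. Let $\mathsf A_i$ average over variable $i$, and let $\Pi_T\doteq\prod_{i\in T}(\mathrm{Id}-\mathsf A_i)$. For $T\subseteq S$, let $\phi_{S,T}\doteq\big(\prod_{i\in S\setminus T}\mathsf A_i\big)\phi_S$. Then
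\[
\phi_S=\sum_{T\subseteq S}\Pi_T\phi_{S,T},\qquad\norm{\phi_{S,T}-\phi_T}_\infty\le|\F|^{kK}\inc(\mu).
\]
With $a\doteq(4|\F|)^{kK}\inc(\mu)$, define $\tilde\phi_S\doteq a+\sum_{T\subseteq S}\Pi_T\phi_T$. The sum has at most $2^{kK}$ terms, and $\Pi_T$ has norm at most $2^{kK}$ in $\norm\cdot_\infty$. Hence $0\le\tilde\phi_S-\phi_S\le2a$. The densities $\tilde\phi_S$ are consistent because $\mathsf A_i\Pi_T=0$ for $i\in T$.
\end{proof}

\begin{lemma}\label{lem:lti}
Fix $b,\epsilon>0$. Consider a rational multistage game with $z=0$ and $\K$ contained in the standard simplex. In time polynomial in its description length and in $\max_i\norm{G_i}$, one can compute an integer $\gamma_0$ and the data of an instance, with injective $B$, such that
\[
\Big|g\big(\xi^w(1)\big)-\gamma_0-g_0\Big(\int_0^1G(s)w(s)\,ds\Big)\Big|\le\epsilon
\]
for every measurable $w$ with $\norm w\le b$. Here $g_0$ and $G$ belong to the multistage game. If $\K$ is the whole simplex, one may take $g=\norm\cdot_\infty$. The same estimate holds for each finite value in \eqref{eq:values}, for every pair such that $b$ bounds $\U\oplus\D$.
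\end{lemma}
\begin{proof}
Extend $s\mapsto G(1-s)$ by zero to $[0,2\pi]$, and then periodically. Its total variation $V$ over a period is polynomially bounded. Its Fej\'er mean of order $n_1$ is within $O(V\log n_1/n_1)$ of it in $L^1$. Taking $n_1$ polynomially large and rounding the coefficients gives polynomially bounded rational matrices $P_l,Q_l$ such that
\[
\tilde G(1-s)\doteq\sum_{l=0}^{n_1}(P_l\cos ls+Q_l\sin ls)\qquad\text{satisfies}\qquad b\int_0^1\norm{\tilde G-G}\,ds\le\epsilon.
\]
Let $A_0$ be block diagonal with blocks $\left[\begin{smallmatrix}0&-lI_m\\ lI_m&0\end{smallmatrix}\right]$. Let $B_0$ stack the blocks $\left[\begin{smallmatrix}I_m\\0\end{smallmatrix}\right]$, and let $C_0\doteq[P_0\ Q_0\ \cdots\ P_{n_1}\ Q_{n_1}]$. Then $e^{A_0s}$ is orthogonal and $\tilde G(s)=C_0e^{A_0(1-s)}B_0$. By \eqref{eq:perturb}, the data $(A_0,B_0,C_0,\K)$ with $x=0$, $c=0$ and $\gamma_0=0$ prove the first assertion.

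If $\K$ is the whole simplex, $g_0$ returns the largest coordinate. Use the state $\xi=(y,\zeta)$ with
\[
\dot\zeta=A_0\zeta+B_0w,\qquad\dot y=C_0A_0\zeta+C_0B_0w,\qquad\zeta(0)=0,\qquad y(0)=\gamma_0\mathbf 1.
\]
Then $y(1)=\gamma_0\mathbf 1+C_0\zeta(1)$ and $\norm{\zeta(1)}\le b\norm{B_0}$. A polynomially bounded integer $\gamma_0\ge b\norm{B_0}(1+\norm{C_0})$ ensures $\norm{\xi(1)}_\infty=\gamma_0+g_0(C_0\zeta(1))$. The transition matrix has norm at most $2+2\norm{C_0}$, so a polynomially bounded $R$ is admissible.

The statement about values follows because $\W\subseteq\U\oplus\D$, so that the estimate holds for every input occurring in \eqref{eq:values}.
\end{proof}

\end{document}
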